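# Marked Sentences: Distribution-Free Learnability of Ambiguous Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that grammars can be learned in polynomial time from sentences in which a single phrase is marked with its category. The result covers all context-free grammars in Chomsky normal form, and Lexicalized Well-Founded Grammars with bounded rules and heads. The sentence distribution is arbitrary, the grammar may be ambiguous, and the marks follow unknown preferences among categories and positions. The learner receives no parse trees, negative examples or ordering, and asks no queries. It returns a grammar whose chart equals that of the target on almost all sentences. The same method learns logic programs with short clauses and small proofs from one noisy random fact per database.

We also show that the surrounding sentence is essential. When phrases are presented in isolation, ordered from short to long, grammars of bounded ambiguity are learnable. Assuming that local pseudorandom generators exist, any unbounded allowance of ambiguity makes that problem intractable.

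**Keywords** Grammar induction, inductive logic programming, partial annotation, ambiguity, multicalibration.

## 1. Introduction

A central question in grammar induction is how little annotation an efficient learner needs. With complete parse trees, the rules can be read off the data. With grammaticality labels alone, even regular languages are cryptographically hard to learn (Kearns & Valiant, 1994), as are simple recursive logic programs (Cohen, 1995).

The known guarantees between these extremes come at a price. Angluin (1987) learns context-free grammars by asking queries about individual nonterminals, and Sakakibara (1990) by asking queries about tree shapes. Distributional learners work from positive data but restrict the languages (Clark & Eyraud, 2007; Kuriyama, 2026). Training on partial bracketings (Pereira & Schabes, 1992; Hwa, 1999) is useful in practice, but has no such guarantee.

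Muresan, Muresan and Klavans (2005) proposed to annotate phrases instead of trees. Their learner for Lexicalized Well-Founded Grammars (LWFGs) receives phrases with categories and meanings, and builds the grammar from the bottom up. The target must be unambiguous and normalized. The data must contain a representative of every rule, together with a sublanguage to which the grammar conforms. Later work developed the search space and the learning of constraints within this model (Muresan & Rambow, 2007; Muresan, 2010). This leaves the question of whether annotated phrases suffice when nobody selects them and the grammar is ambiguous.

The obstacle is the accumulation of error. A mistake about a small phrase can appear to refute a correct rule for a larger one. If the learner tolerates such refutations, it admits incorrect rules, and its error can be multiplied at every level.

The closest earlier work is that of Rivest and Sloan (1988). They learn circuits of bounded fan-in from one gate value per example, using predictors that abstain rather than err. A category, however, is a disjunction of arbitrarily many rules. Such concepts cannot be learned from polynomially many examples in their error-free sense (Kivinen, 1995), and even a relaxed form of abstention would give an algorithm for learning DNF (Kalai & Kanade, 2021). Juba (2013) reasons with rules that are witnessed in partially observed examples, but an example with one mark never displays the application of a branching rule. Recent theory of curricula (Rajaraman et al., 2026) concerns deterministic semiautomata.

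This paper has two main results.

First, **one marked phrase per sentence suffices**, under every sentence distribution and with unrestricted ambiguity (Theorem 1). To our knowledge, this is the first distribution-free, polynomial-time guarantee for all context-free languages that uses neither queries nor trees. The learner does not proceed level by level. It predicts where the mark will fall, and makes this prediction calibrated on every small set of phrases. Calibration forces the prediction to respect every correct rule before the learner knows which rules are correct. The remaining discrepancies add along a derivation, so the loss is polynomial.

Second, **for isolated phrases, ambiguity determines tractability**. Ordered lessons suffice when ambiguity is bounded (Theorem 2). Under a cryptographic assumption they fail as soon as it is unbounded, in any order and even with negative examples (Theorem 3).

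We use three established ideas. The calibration procedure is that of Hébert-Johnson, Kim, Reingold and Rothblum (2018), which has a precursor in Trevisan, Tulsiani and Vadhan (2009). Reading Horn clauses as linear inequalities is classical (Jeroslow & Wang, 1989). The final extraction of rules is Valiant's (1984) elimination algorithm. The new step is Lemma 3, which shows that local calibration determines the entire chart.

Sections 2 and 3 define the grammars and the examples. Section 4 constructs calibrated predictors, and Section 5 proves the learnability theorem. Section 6 treats isolated phrases. Sections 7 and 8 discuss scope and open questions.

## 2. Grammars as Deductive Schemes

We treat parsing as deduction (Shieber, Schabes, & Pereira, 1995), so that one proof covers several formalisms. The integer $k\ge1$ is a fixed constant throughout.

**Definition 1.** A *scheme* consists of a set $X$ of inputs, a finite set $I$ of *items*, a finite set $R$ of *candidate rules*, and a list of *steps*. Each step $\sigma$ belongs to one rule and has:

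(i) a conclusion $a\in I$;

(ii) a list of at most $k$ premises in $I$, possibly empty;

(iii) a polynomial-time *guard* $\chi_\sigma:X\to\{0,1\}$.

The step is *enabled* at $x$ if $\chi_\sigma(x)=1$. The *size* $N$ of the scheme is the maximum of the input length and the numbers of items, rules and steps.

**Definition 2.** A *grammar* is a set $P\subseteq R$. An item is *true* at $x$ if it has a finite derivation tree made of enabled steps of rules in $P$. The *chart* $g^P(x)\in\{0,1\}^I$ is the indicator vector of the true items. The grammar has *derivation size* at most $\Lambda$ if every true item has a derivation tree with at most $\Lambda$ nodes.

The learner knows the scheme but not $P$. We write $g$ for the chart of the target. Equivalently, $g(x)$ is the least set of items closed under the enabled steps of $P$.

**Example 1 (Context-free grammars).** Fix the terminals, the nonterminals and a maximum sentence length. The items are triples $(A,i,j)$, and the candidates are all rules in Chomsky normal form.

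- A rule $A\to BC$ has a step for each span and split point.
- A rule $A\to w$ has a premise-free step at each position $i$, guarded by $x_i=w$.

Then $(A,i,j)$ is true exactly when $A\Rightarrow^*x_i\cdots x_j$.

**Example 2 (LWFGs).** An LWFG derives *syntagmas* $(w,h\bowtie b)$. Here $w$ is a string, the head $h$ is a flat feature structure that includes the category, and the body $b$ is a conjunction of semantic atoms. A rule concatenates strings and bodies, imposes equations $\Phi_{comp}$ on the heads, and checks the body with an ontology constraint $\Phi_{onto}$.

Bound the rule length and the number of attributes per head by constants. We work with ground instances, whose values come from a known set of polynomial size, and assume that $\Phi_{onto}$ can be checked on them in polynomial time. An input is a sentence $w_1\cdots w_n$ with a ground meaning $b_1\cdots b_n$, divided among its words.

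The item $(h,i,j)$ stands for the syntagma $(w_i\cdots w_j,\ h\bowtie b_i\cdots b_j)$. A step chooses a division of the span and heads satisfying $\Phi_{comp}$, and its guard is $\Phi_{onto}(b_i\cdots b_j)$. The given lexicon supplies the premise-free steps.

A satisfiable system $\Phi_{comp}$ amounts to a partition of boundedly many attribute slots, with at most one constant assigned to each class. Hence there are polynomially many candidate rules, constraints included.

**Example 3 (Logic programs).** Consider function-free definite clauses of bounded length and arity. An input is a database over a domain of size $n$. The items are the ground atoms of the predicates being defined. The steps are ground instances of clauses, guarded by their database atoms. Polynomial derivation size corresponds to the polynomial fringe property of Ullman and Van Gelder (1988).

In Examples 1 and 2 we can take $\Lambda=N$. A smallest derivation repeats no item along a branch, and incomparable nodes cover disjoint nonempty spans, so all its items are distinct. The same bound holds for linear programs in Example 3, whose derivations are paths.

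## 3. Marked Examples

Let $D$ be an arbitrary, unknown distribution on $X$. It may, for instance, produce only grammatical sentences.

**Definition 3.** An *informant with margin* $\gamma>0$ has two unknown weights for each item $a$, satisfying
$$0\le\omega_a(0),\qquad \omega_a(0)+\gamma\le\omega_a(1)\le1 .$$
Given $x$, it marks one item, choosing $a$ with probability
$$q_a(x)=\frac{\omega_a(g_a(x))}{Z(x)},\qquad Z(x)=\sum_{b\in I}\omega_b(g_b(x)).$$
A *marked example* is the pair $(x,a)$, where $x\sim D$. The informant is *truthful* if $\omega_a(0)=0$ for all $a$.

A truthful informant supplies positive information only. The simplest one marks a uniformly random phrase of the sentence. Others may favor noun phrases, short phrases or final positions.

We make two assumptions.

**A1.** Every input in the support of $D$ has at least one true item.

**A2.** The learner is given $\gamma$ and a bound $\Lambda\ge1$ on the derivation size.

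## 4. Locally Calibrated Predictors

A *predictor* $p$ maps each input to a probability vector on $I$. Expectations below are over $x\sim D$, and we often omit the argument $x$. We write $u_+=\max(u,0)$, and $e_a$ for the unit vector of item $a$.

**Definition 4.** A *window* is a pair $(\chi,J)$, where $\chi$ is a product of two guards, possibly equal, and $J$ is a set of at most $k+2$ items.

Fix an integer $M\ge1$ and put $\theta=M^{-(k+3)}$. Partition $[0,1]^J$ into $M^{|J|}$ cubical *cells* of side $1/M$. For a window $(\chi,J)$, a cell $C$ and an item $c\in J$, the two vector-valued functions
$$f(x)=\pm\,\chi(x)\,\mathbf 1[p_J(x)\in C]\,e_c$$
are called *tests* of $p$. The predictor is *$M$-calibrated* if every test satisfies $\mathbb E\langle f,q-p\rangle\le\theta$.

A marked example $(x,a)$ gives the unbiased estimate $\langle f(x),e_a-p(x)\rangle\in[-1,1]$ of this expectation.

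> **Algorithm 1: Calibrate($M$)**
>
> Let $p$ be the uniform vector on every input.
>
> **repeat**
> 1. From fresh examples, estimate $\mathbb E\langle f,q-p\rangle$ to within $\theta/4$ for every test $f$ of $p$.
> 2. If all estimates are at most $3\theta/4$, **return** $p$.
> 3. Otherwise choose a test $f$ with a larger estimate. Replace $p(x)$ by the Euclidean projection of $p(x)+\frac\theta2f(x)$ onto the probability simplex.

**Lemma 1.** *With probability at least $1-\delta$, Algorithm 1 returns an $M$-calibrated predictor. Its running time, and the time needed to evaluate the predictor, are polynomial in $N$, $M$ and $\log(1/\delta)$.*

*Proof.* Suppose that all estimates are accurate. A returned predictor is then calibrated, and a test chosen in step 3 satisfies $\mathbb E\langle f,q-p\rangle>\theta/2$.

Projection does not increase the distance to $q(x)$, and $\|f(x)\|_2\le1$. Each update therefore decreases $\mathbb E\|p-q\|_2^2$ by at least $\theta^2/2-\theta^2/4=\theta^2/4$. This quantity starts at no more than 2, so there are at most $8/\theta^2$ updates. We stop the algorithm if that number is exceeded.

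There are polynomially many tests in each round. Hoeffding's inequality and a union bound therefore give the required accuracy from polynomially many examples.

The predictor is stored as its list of updates. To evaluate it at $x$, we start from the uniform vector and apply the updates in order. Each one uses only $x$ and the current vector. A projection multiplies the common denominator by an integer at most $N$, so exact arithmetic takes polynomial time. □

For a linear form $\ell$ on $\mathbb R^I$, let $\|\ell\|$ be the sum of the absolute values of its coefficients. The next lemma says that a calibrated predictor inherits every local linear inequality satisfied by $q$, whether or not the learner knows that inequality.

**Lemma 2.** *Let $p$ be $M$-calibrated, let $(\chi,J)$ be a window, and let $\ell$ be a linear form in the coordinates $J$.*

*(i) We have $|\mathbb E[\chi\,\ell(p-q)]|\le\|\ell\|/M$.*

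*(ii) If $\ell(q(x))\le0$ whenever $\chi(x)=1$, then $\mathbb E[\chi\,\ell(p)_+]\le2\|\ell\|/M$.*

*Proof.* For any union $U$ of cells, summing the calibration inequalities gives
$$\big|\mathbb E[\chi\,\mathbf 1[p_J\in U]\,\ell(p-q)]\big|\le\|\ell\|M^{k+2}\theta=\|\ell\|/M.\tag{1}$$
Taking all cells proves (i).

For (ii), let $U$ be the union of the cells on which $\ell$ takes a positive value somewhere. Then $\ell\ge-\|\ell\|/M$ on $U$, and $\ell\le0$ outside $U$. Whenever $\chi=1$, it follows that
$$\ell(p)_+\le\mathbf 1[p_J\in U]\,\ell(p)+\frac{\|\ell\|}M\le\mathbf 1[p_J\in U]\,\ell(p-q)+\frac{\|\ell\|}M.$$
Multiply by $\chi$, take expectations, and apply (1). □

## 5. Learnability from Marked Examples

### 5.1 Calibration Determines the Chart

In general a calibrated predictor can be far from the truth. For charts with small derivations, it cannot.

**Lemma 3.** *For every informant with margin $\gamma$, every $M$-calibrated predictor satisfies*
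$$\mathbb E\|p-q\|_1\le\frac{48(k+1)N^4\Lambda}{\gamma^3M}.$$

*Proof.* Fix a premise-free step of a target rule, with conclusion $o$ and guard $\chi_0$. We bound the error on the event $\chi_0=1$, where $o$ is true.

*Step 1: valid inequalities.* Define linear forms of a vector $u\in\mathbb R^I$ by
$$t(u)=\frac{u_o}{\omega_o(1)},\qquad d_a(u)=\frac{\omega_a(1)\,t(u)-u_a}{\omega_a(1)-\omega_a(0)}.$$
They satisfy $\|t\|\le1/\gamma$ and $\|d_a\|\le2/\gamma^2$. When $\chi_0=1$,
$$t(q)=1/Z,\qquad d_a(q)=(1-g_a)/Z.$$

For each step $\sigma$ of a target rule, with conclusion $a$ and premises $b_1,\dots,b_j$, put
$$\ell_\sigma=d_a-d_{b_1}-\dots-d_{b_j}.$$
If such a step is enabled and its conclusion is false, then one of its premises is false. Hence $\ell_\sigma(q)\le0$ whenever $\chi_0\chi_\sigma=1$.

For each item $a$, also put
$$\ell_a(u)=\omega_a(0)\,t(u)-u_a.$$
Then $\ell_a(q)\le0$ whenever $\chi_0=1$.

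There are at most $2N$ of these forms. Each involves at most $k+2$ coordinates and has norm at most $2(k+1)/\gamma^2$. Define their total violation by
$$V=\chi_0\Big(\sum_\sigma\chi_\sigma\,\ell_\sigma(p)_++\sum_a\ell_a(p)_+\Big),$$
where $\sigma$ ranges over the steps of target rules. Lemma 2(ii) gives
$$\mathbb EV\le v:=\frac{8(k+1)N}{\gamma^2M}.\tag{2}$$

*Step 2: summing along a derivation.* Fix $x$ with $\chi_0(x)=1$. We claim that every item satisfies
$$p_a\ge\omega_a(g_a)\,t(p)-\Lambda V.\tag{3}$$

If $a$ is false, this follows from $\ell_a(p)\le V$.

If $a$ is true, take a derivation tree with at most $\Lambda$ nodes, and add the forms $\ell_\sigma$ of its steps. Every node other than the root occurs once as a conclusion and once as a premise, so the sum is $d_a$. Each summand is at most $V$ at $p$. Thus $d_a(p)\le\Lambda V$, and (3) follows because $0<\omega_a(1)-\omega_a(0)\le1$.

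*Step 3: fixing the scale.* Summing (3) over the items gives $1\ge Z\,t(p)-N\Lambda V$. Since $o$ is true, $Z\ge\gamma$. Therefore
$$\chi_0\,(t(p)-t(q))_+\le N\Lambda V/\gamma.$$
In the other direction, Lemma 2(i) gives
$$\mathbb E[\chi_0\,(t(q)-t(p))]\le\frac1{\gamma M}\le\frac v\gamma.$$
Combining these bounds with (2) and the identity $u_+=u+(-u)_+$, we obtain
$$\mathbb E[\chi_0\,(t(q)-t(p))_+]\le2N\Lambda v/\gamma.\tag{4}$$

*Step 4: the total error.* When $\chi_0=1$ we have $q_a=\omega_a(g_a)\,t(q)$. Hence (3) implies
$$(q_a-p_a)_+\le(t(q)-t(p))_++\Lambda V.$$
Both $p$ and $q$ are probability vectors, so $\|p-q\|_1=2\sum_a(q_a-p_a)_+$. By (2) and (4),
$$\mathbb E[\chi_0\|p-q\|_1]\le2N\Big(\frac{2N\Lambda v}\gamma+\Lambda v\Big)\le\frac{6N^2\Lambda v}\gamma.$$

By A1, every input in the support has a derivation, and so enables some premise-free step of a target rule. Summing over the at most $N$ such steps proves the lemma. □

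### 5.2 Rule Induction Algorithm

**Definition 5.** A rule is *violated* at $x$ by a vector in $\{0,1\}^I$ if one of its enabled steps has all premises equal to 1 and conclusion equal to 0.

> **Algorithm 2: Extract_Rules($\hat g,\varepsilon,\delta$)**
> 1. Draw $m=\lceil(N/\varepsilon)\ln(3N/\delta)\rceil$ fresh inputs.
> 2. Compute the predicted chart $\hat g(x)$ for each of them.
> 3. **return** the set $\hat P$ of candidate rules violated by none of these charts.

**Lemma 4.** *Suppose that $\Pr[\hat g(x)\ne g(x)]\le\delta/(3m)$. With probability at least $1-2\delta/3$, all of the following hold:*

*(i) $P\subseteq\hat P$;*

*(ii) each rule in $\hat P$ is violated by the true chart with probability less than $\varepsilon/N$;*

*(iii) $\Pr[g^{\hat P}(x)\ne g(x)]\le\varepsilon$.*

*Proof.* Except with probability $\delta/3$, all $m$ predicted charts are correct. Except with probability $N(1-\varepsilon/N)^m\le\delta/3$, every rule with violation probability at least $\varepsilon/N$ is violated by one of the $m$ true charts. No true chart violates a target rule. This proves (i) and (ii).

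By (ii), with probability at least $1-\varepsilon$ the chart $g(x)$ is closed under the enabled steps of $\hat P$. In that case $g^{\hat P}(x)\le g(x)$. The reverse inequality follows from (i). □

### 5.3 Learnability Theorem

**Theorem 1 (The Marked Sentence Theorem).** *There is an algorithm with the following property. Let $P$ be any grammar in a scheme of size $N$, let $D$ be any distribution, and assume A1 and A2. Given marked examples from a truthful informant, the algorithm runs in time polynomial in $N$, $\Lambda$, $1/\gamma$, $1/\varepsilon$ and $1/\delta$. With probability at least $1-\delta$, it returns a grammar $\hat P\supseteq P$ such that*
$$\Pr_{x\sim D}\big[g^{\hat P}(x)\ne g^P(x)\big]\le\varepsilon.$$
*If every candidate rule outside $P$ is violated by the true chart with probability at least $\varepsilon/N$, then on the same event $\hat P=P$.*

*Proof.* Let $m$ be as in Algorithm 2. Run Algorithm 1 with failure probability $\delta/3$ and
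$$M=\left\lceil\frac{288(k+1)N^5\Lambda m}{\gamma^4\delta}\right\rceil.$$
Set $\hat g_a(x)=1$ exactly when $p_a(x)\ge\gamma/(2N)$.

For a truthful informant, $q_a=0$ on false items and $q_a\ge\gamma/N$ on true ones. So $\hat g(x)\ne g(x)$ implies $\|p-q\|_1\ge\gamma/(2N)$. By Lemma 3 and Markov's inequality,
$$\Pr[\hat g\ne g]\le\frac{96(k+1)N^5\Lambda}{\gamma^4M}\le\frac\delta{3m}.$$
Now run Algorithm 2 and apply Lemma 4. □

Since $\Lambda=N$ in Examples 1 and 2, we obtain the following.

**Corollary 1.** *All context-free grammars in Chomsky normal form, and all LWFGs as in Example 2, are learnable in polynomial time from one truthfully marked phrase per sentence, under every distribution satisfying A1.*

### 5.4 Noisy Judgments and Recursive Programs

A *random judgment* is a triple $(x,a,y)$, where $x\sim D$, the item $a$ is uniform and independent of $x$, and $y$ is $g_a(x)$ corrupted by noise. The error rate is unknown and at most $1/2-\gamma$. It may depend on $a$ and on $g_a(x)$, but not otherwise on $x$.

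**Corollary 2.** *Theorem 1 also holds for random judgments, without A1. In particular, linear recursive programs as in Example 3 are learnable in polynomial time from one noisy random fact per database, under every distribution of databases.*

*Proof.* Let $\omega_a(b)$ be the probability of the answer $y=1$ when $g_a(x)=b$. Add an item $o$ that is always true by a new premise-free rule, and give it weights $\omega_o(1)=1$ and $\omega_o(0)=0$. Enlarge $N$ accordingly.

With probability $1/(|I|+1)$, replace $(a,y)$ by $(o,1)$. Then keep only the examples with $y=1$, which occur with probability at least $1/N$. A retained pair $(x,a)$ has probability proportional to $D(x)\,\omega_a(g_a(x))$. It is therefore a marked example for the distribution $D'(x)\propto D(x)Z(x)$, from an informant with margin $\gamma$.

Since $1\le Z\le N$, we have $D\le ND'$. Hence the bound of Lemma 3 holds under $D$ with an extra factor of $N$.

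The quantity $q_a-q_o/2$ is at least $\gamma/N$ on true items and at most $-\gamma/N$ on false ones. The rule $\hat g_a=\mathbf 1[p_a\ge p_o/2]$ is thus correct whenever $\|p-q\|_1<\gamma/N$. Multiply the value of $M$ in Theorem 1 by $N$, and apply Lemma 4 with inputs drawn from $D$. □

If the program defines a single predicate, these are ordinary labelled examples with no additional annotation. Such programs can simulate finite automata. They are therefore cryptographically hard to learn when the queried fact is always acceptance from the initial state (Kearns & Valiant, 1994; see also Cohen, 1995). Making the queried fact uniform removes that hardness, while the databases remain arbitrary.

## 6. Learning from Isolated Phrases

Algorithm 1 uses the whole sentence even to predict a mark on a short phrase. We now remove the sentence. In this section, grammars are in Chomsky normal form and $D$ is supported on strings of one length $n$.

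**Definition 6.** The *isolated lesson* for $(A,i,j)$ is an oracle that draws a fresh $x\sim D$ and returns $x_i\cdots x_j$ together with the correct value of $g_{(A,i,j)}(x)$. The learner may use all lessons, in any order.

**Definition 7.** A rule *applies* to an item at $x$ if it has an enabled step with that conclusion and with true premises. The target has *ambiguity degree* at most $K$ if, for every $x$ in the support, at most $K$ target rules apply to any one item.

A grammar in which every phrase has a unique derivation has degree at most one.

### 6.1 Bounded Ambiguity

The next proof combines the method of Rivest and Sloan (1988) with the familiar learner for parities that abstains outside the span of its sample (see Kalai & Kanade, 2021).

**Theorem 2.** *Grammars of ambiguity degree at most $K$ are learnable from isolated lessons, with the guarantee of Theorem 1, in time polynomial in $N^K$, $1/\varepsilon$ and $1/\delta$. The lessons can be taken in order of phrase length.*

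*Proof.* Fix an item $a$, and let $z_r(x)$ indicate that the candidate rule $r$ applies to it. The vector $z$ is determined by the phrase and the chart entries of its proper subspans. On the support of $D$,
$$g_a=\sum_{\substack{T\subseteq P\\1\le|T|\le K}}\ \prod_{r\in T}z_r\pmod2,$$
because the sum is $2^j-1$ when exactly $j\le K$ target rules apply. Thus $g_a$ is a linear function over $\mathbb F_2$ of the vector $\zeta$ of monomials in $z$ of degree at most $K$. This vector has dimension $F\le(N+1)^K$.

Build predictors for the items in order of span length. Call a phrase *readable* if no predictor for a proper subspan abstains on it. For item $a$, draw $s$ examples and keep the readable ones. On a new readable phrase whose vector $\zeta$ lies in the span of the retained vectors, predict by linearity. Otherwise abstain. By induction, no answer is ever wrong on the support of $D$.

Among any $s+1$ examples, at most $F$ readable ones have a vector outside the span of the other readable ones. By exchangeability, the expected probability that a fresh phrase is readable and causes abstention is at most $F/(s+1)$.

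If any predictor abstains on a sentence, then one with a minimal span abstains on a readable phrase. The expected probability of an incomplete chart is therefore at most $NF/(s+1)$. Take $s\ge9mNF/\delta^2$, with $m$ as in Algorithm 2. By Markov's inequality, the hypothesis of Lemma 4 holds except with probability $\delta/3$. A lesson for the full span supplies the inputs that Algorithm 2 needs. □

### 6.2 Unbounded Ambiguity

An *edge* is an ordered tuple of $\kappa$ distinct elements of $\{1,\dots,d\}$. For a seed $z\in\{0,1\}^d$ and an edge $e$, let $z_e$ be the corresponding tuple of bits. We use the main assumption of Daniely and Vardi (2021).

**Local generator assumption.** For every constant $s>1$, there are a constant $\kappa$ and a predicate $\pi:\{0,1\}^\kappa\to\{0,1\}$ with the following property. Given $d^s$ independent uniform edges, no probabilistic polynomial-time algorithm distinguishes, with advantage greater than $1/3$, the labels $\pi(z_e)$ for a uniform seed $z$ from independent fair labels.

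The encoding of edges below follows their reduction to DNF. The additional task is to keep every intermediate category from revealing the seed.

**Theorem 3 (The Isolation Theorem).** *Let $K(N)$ be any unbounded nondecreasing function. Under the local generator assumption, no polynomial-time algorithm learns grammars of ambiguity degree at most $K(N)$ from isolated lessons. This holds even for nonrecursive grammars, with $\varepsilon=\delta=1/10$, when the learner need only output an efficiently evaluable predictor of sentence membership.*

*Proof.* Suppose that learning and evaluation together take time at most $N^c$, for an integer $c\ge1$. Take $\kappa$ and $\pi$ from the assumption with $s=4c+4$. The predicate is necessarily nonconstant. Fix a pattern $\beta$ with $\pi(\beta)=1$, let $d$ be large, and put $L=\lceil\ln^2d\rceil$.

*The grammar.* A sentence is a symbol $\#$ followed by $L$ blocks. Block $i$ encodes an edge $e^i$ as the $\kappa$ letters $(i,t,e^i_t)$, for $1\le t\le\kappa$.

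For each $i,t,v$, a nonterminal $X_{i,t,v}$ derives exactly the blocks with tag $i$ whose $t$-th letter is $(i,t,v)$. A right-branching chain of $O(\kappa)$ nonterminals does this unambiguously. These rules are public.

The secret rules depend on seeds $z^1,\dots,z^L$:
$$G_0\to\#,\qquad G_i\to G_{i-1}\,X_{i,t,v}\quad\text{whenever }z^i_v\ne\beta_t.$$
The start symbol is $G_L$. The nonterminal $G_i$ can derive only the prefix ending at block $i$. It does so exactly when $z^j_{e^j}\ne\beta$ for all $j\le i$.

This grammar is nonrecursive and has ambiguity degree at most $\kappa$. For large $d$ we have $d\le N\le d^4$, and hence $\kappa\le K(N)$. Put $T=d^{4c}$. We always stop the learner after $T$ steps.

*The distribution.* Fix an integer $w\in[d/3,2d/3]$, and choose the seeds independently and uniformly among strings of weight $w$. For a uniform edge, every pattern then has probability at least $4^{-\kappa}$. In particular,
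$$\alpha:=\Pr[z_e=\beta\mid\pi(z_e)=1]\ge4^{-\kappa},$$
and $\alpha$ is the same for all seeds of weight $w$.

Generate a sentence from right to left. Choose a fair bit $y_L$. Then, for $i=L,\dots,1$:

- If $y_i=1$, draw $e^i$ uniformly subject to $\pi(z^i_{e^i})=0$, and set $y_{i-1}=1$.
- If $y_i=0$, draw $e^i$ uniformly subject to $\pi(z^i_{e^i})=1$, and set $y_{i-1}=\mathbf 1[z^i_{e^i}=\beta]$.

Let $D$ be the distribution of the resulting sentence. In both cases $y_i=y_{i-1}\cdot\mathbf 1[z^i_{e^i}\ne\beta]$. So if $y_0=1$, every $y_i$ is the correct label of $G_i$ on its prefix. Moreover,
$$\Pr[y_i=0]=\tfrac12(1-\alpha)^{L-i}.\tag{5}$$
In particular, $(T+1)\Pr[y_0=0]=o(1)$.

*The hybrid experiments.* For $0\le j\le L$, define an experiment $E_j$. It chooses the seeds and runs the learner. At each oracle call, it generates fresh bits and blocks as above, and then replaces blocks $1,\dots,j$ by independent uniform edges. It returns the requested substring with the following label:

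- $y_i$, for $G_i$ on its own prefix;
- $0$, for $G_i$ on any other span;
- the value given by the public rules, for any other nonterminal.

Finally it generates a test sentence in the same way. The experiment *succeeds* if the learner predicts the bit $y_L$ of that sentence.

Experiment $E_0$ agrees with the real learning problem except with probability $o(1)$. It therefore succeeds with probability at least $0.81-o(1)$. In $E_L$ the test sentence is independent of $y_L$, so the success probability is at most $1/2$. Hence, for every $w$, there is some $j$ such that the success probabilities of $E_{j-1}$ and $E_j$ differ by at least $1/(4L)$.

*Simulation.* Given $w$, $j$ and a stream of labelled edges, choose the seeds $z^{j+1},\dots,z^L$. Answer each call in one of two ways.

Suppose that the call concerns $G_i$ on its own prefix, with $i<j$. Return $\#$ followed by $i$ uniform blocks, and an independent label distributed as in (5). This is the correct distribution in both $E_{j-1}$ and $E_j$. Here we use isolation: the phrase does not include block $j$.

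For any other call, and for the test sentence, generate $y_L,\dots,y_j$ and the blocks after $j$ from the known seeds. For block $j$, read $d$ fresh edges from the stream and take the first whose label is $1-y_j$. Make the earlier blocks uniform. The required label is now known.

Any of the conditional samplers can be cut off after $d$ attempts, since failure has exponentially small probability. Up to $o(1)$ in total variation, the simulation is $E_{j-1}$ if the stream is labelled by a uniform seed of weight $w$. It is $E_j$ if the stream has independent fair labels.

*The distinguisher.* For every pair $(w,j)$, run the simulation $d$ times on fresh portions of the challenge. Before each run, rename the vertices by a fresh uniform permutation. Also run it $d$ times on self-generated edges with fair labels. Declare the challenge pseudorandom if, for some pair, the two success frequencies differ by at least $1/(8L)$.

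If the challenge labels are fair, Hoeffding's inequality and a union bound show that this happens with probability $o(1)$.

Otherwise, the challenge seed has weight $w\in[d/3,2d/3]$ with probability $1-o(1)$. Conditional on that seed, the renamed portions are independent, and each is labelled by a uniform seed of weight $w$. The gap of $1/(4L)$ at the corresponding $j$ is then detected with probability $1-o(1)$.

The distinguisher runs in polynomial time and reads at most $d^3L(T+1)\le d^{4c+4}$ edges. This contradicts the assumption. □

**Corollary 3.** *Under the same assumption, Theorem 1 fails for context-free grammars if each example shows only the marked item and its substring. This holds even for the uniform truthful informant.*

*Proof.* Take the grammar and distribution above. Choose a uniform item, call its isolated lesson, and keep the result if it is positive. This happens with probability at least $1/N$.

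The retained example is a uniformly marked phrase, with its context removed, for the distribution $D'(x)\propto D(x)Z(x)$, where $Z(x)$ counts the true items. Since $D\le ND'$, learning to error $1/(10N)$ under $D'$ would contradict Theorem 3. □

## 7. Linguistic Relevance and Scope

Theorems 2 and 3 give a computational reason for the unambiguity assumption of Muresan et al. (2005). With random isolated phrases, learning from simple to complex works when ambiguity is bounded, and no ordering rescues it otherwise. Theorem 1 suggests a different annotation practice, which is to leave each phrase inside its sentence. The number of marks per example is the same, and ambiguity is no longer an obstacle.

Four limits should be kept in view.

1. The informant chooses among all derivable phrases of the sentence, that is, the chunks returned by a robust parser. These need not belong to a parse of the whole sentence. Its weights may depend on the item, but not otherwise on the sentence.
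2. The guarantee is relative to $D$. The output can contain rules that $D$ almost never contradicts, and exact recovery needs the additional condition in Theorem 1.
3. Rule length is bounded. With unbounded length, one rule can express a term of a DNF formula, and learning DNF is hard under the local generator assumption (Daniely & Vardi, 2021).
4. The polynomial bounds have high degree, and we have not tested the algorithms on corpora.

## 8. Conclusions

One marked phrase per sentence is enough to learn ambiguous, recursive grammars in polynomial time under an arbitrary sentence distribution. Local calibration enforces every correct rule approximately, and the resulting errors accumulate only in proportion to the size of a derivation. Without the surrounding sentence, bounded ambiguity is sufficient for efficient learning. Under the local generator assumption, no growing bound on ambiguity is sufficient.

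Two questions remain open. The first is whether the dependence on derivation size can be removed for general logic programs. The second is whether, for unambiguous grammars, it suffices to mark one constituent of the sentence's actual parse.
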